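# Simultaneous low-rank structures in tensor recovery – counting parameters without a tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor can have low rank in several matricizations at once. If the corresponding bipartitions form a tree, then a tensor decomposition tells us how many parameters the tensor has and how many measurements determine it. For crossing bipartitions, such as the three square matricizations of a 4-way tensor, no such decomposition is known.

Here, we show that one elementary quantity governs every family of bipartitions: the number $\beta$ of entries in the largest tensor format for which the rank constraints hold automatically. For fixed order, the set of tensors with the prescribed ranks has dimension $\beta$ up to constant factors. The restricted isometry property needs order $\beta$ measurements and holds with order $\beta\log\log r$ sub-Gaussian ones, where $r$ is the largest rank. We also give a polynomial-time exact reconstruction from product measurements. For $n\times n\times n\times n$ tensors whose three square matricizations have rank at most $r\le n$, all three results are tight and give the rate $nr^{3/2}+r^3$.

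## 1 Introduction

A signal with several structures should be recoverable from fewer measurements than a signal with only one of them. Combinations of convex regularizers are known not to achieve this in important cases [1, 2, 3]. To judge how much they lose, one has to know how much the combined structure is worth. Usually this is read off from a parametrization of the signal set. In this work we consider tensor models for which no parametrization is available.

### 1.1 Problem statement

Let $V=\mathbb R^{n_1\times\dots\times n_L}$ and $d=\dim V$. A non-empty proper subset $b\subset[L]$ defines a bipartition with *sides* $b$ and $b^c$. The $b$-matricization of $X\in V$ joins the modes in $b$ into a row index and the others into a column index. Its rank is denoted by $\operatorname{rank}_b(X)$. For a family $\mathcal B$ of $k$ distinct bipartitions and positive integers $r=(r_b)_{b\in\mathcal B}$ we set

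$$\mathbb T=\{X\in V:\ \operatorname{rank}_b(X)\le r_b\ \text{ for all } b\in\mathcal B\},\qquad \bar r=\max_b r_b .$$

These are the tensors of bounded $\mathcal B$-rank considered by Kliesch, Szarek and Jung [1]. Their main examples have $L=4$ and

$$\mathcal B_2=(\{1,2\},\{1,3\}),\qquad \mathcal B_3=(\{1,2\},\{1,3\},\{1,4\}).$$

We ask: *how many parameters does a tensor of given $\mathcal B$-rank have, and are that many measurements enough to recover it?*

### 1.2 Related work

Extending Mu et al. [2], it is shown in [1] that the optimally weighted maximum of the three square nuclear norms needs at least about $rn^2$ Gaussian measurements for signals of effective rank $r$. That work also remarks that neither a decomposition nor a restricted isometry property (RIP) is known for general $\mathcal B$-ranks.

For tree families, Rauhut, Schneider and Stojanac [4] prove RIP at the parameter count, up to logarithmic factors, by covering the factors of the decomposition. Tensor trains can also be reconstructed from selected entries [5] or from sketches [6]. Krämer [7] studies reweighted least squares for arbitrary families and uses parametrizations in the tree case.

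For crossing bipartitions, Cadney et al. [8] prove that the single-mode ranks are at most $r^2$ for $\mathcal B_2$ and at most $r^{3/2}$ for $\mathcal B_3$. Inserted into a tree decomposition, these inequalities give the upper bounds $nr^2+r^5$ and $nr^{3/2}+r^4$ on the number of parameters. At $r=n^{2/3}$ the second is of order $n^{8/3}$, the same as for a single matricization. We will see that the true order is $n^2$.

The closest general statement known to us is due to Sheshadri [9, Corollary 16.69]. By intersecting tangent spaces, he obtains an upper bound on the dimension that is quadratic in a common rank bound $r$. Our estimate is two-sided for every family and all ranks, and its dependence on $r$ is in general not quadratic. Lower bounds from an embedded full tensor space were used by Ge and Eisert [10] for area-law states.

We borrow several tools. Counting points by their projections goes back to Shearer's lemma; we use the box theorem of Bollobás and Thomason [11], much as in size bounds for database joins [12]. Choosing pivots after a generic change of basis is the idea behind algebraic shifting [13]. For covering numbers of polynomial images see [14]; we derive the version we need from Warren's theorem [15].

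### 1.3 Contributions and outline

In Section 2 we define $\beta$ and prove $2^{-L}\beta\le\dim\mathbb T\le2^k\beta$ (Theorem 5).

In Section 3 we first give an exact reconstruction that only solves linear systems (Theorem 9). Then we show that, in generic local bases, tensors in $\mathbb T$ are polynomials of low degree in $O(\beta)$ parameters. This substitute for a decomposition yields RIP for every $\mathcal B$-rank (Theorem 12).

In Section 4 we evaluate the bounds. They are tight up to constants for $\mathcal B_2$ and $\mathcal B_3$ with a common rank bound, and for every family when the local dimension is large.

## 2 The number of parameters

### 2.1 Setting and preliminaries

By $\lesssim$, $\gtrsim$ and $\asymp$ we denote relations up to positive factors that depend only on $L$. Note that $k<2^L$. Vectors are compared entrywise, $t_a$ is the restriction of $t$ to $a\subset[L]$, and $\operatorname{vol}(t)$ is the product of the entries of $t$.

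A *format* is a real vector $t$ with $1\le t_i\le n_i$. It *violates* $b$ if

$$\operatorname{vol}(t_b)>r_b\quad\text{and}\quad\operatorname{vol}(t_{b^c})>r_b,$$

and it is *admissible* if it violates no $b\in\mathcal B$. Decreasing a format creates no new violations. We set

$$\beta=\max\{\operatorname{vol}(t):\ t\text{ admissible}\}.\tag{1}$$

Once a small side is chosen for each $b$, this is a linear program in the variables $\ln t_i$.

The index set is $[\mathbf n]=\prod_i[n_i]$, and $[\mathbf n]_a=\prod_{i\in a}[n_i]$. Indices are themselves formats, and $\Omega\subset[\mathbf n]$ denotes the set of admissible ones. Rounding an optimal format down, and counting the integer points of volume at most $\beta$, gives

$$2^{-L}\beta\le|\Omega|\le\beta(1+\ln\beta)^{L-1}.\tag{2}$$

We call $\mathcal B$ *separating* if any two modes lie on opposite sides of some $b$. Modes that are never separated can be merged without changing $\mathbb T$ or $\beta$.

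**Lemma 1 (Properties of $\beta$).**

1. *Doubling all ranks increases $\beta$ by a factor of at most $2^L$.*
2. *Deleting all $b$ with $r_b^2>\beta$ does not change $\beta$.*
3. *Let $1<\Lambda\le2\beta$. Every format of volume at least $2\beta\Lambda^{3L}$ violates some $b$ with $r_b^2\le2\beta/\Lambda$.*

*Proof.* 1. Let $t$ be admissible for $2r$ and put $t_i'=\max\{1,t_i/2\}$. On every side the volume is at least halved or becomes $1$. So $t'$ is admissible for $r$.

2. Let $r_0$ be the smallest deleted rank. If the maximum increased, we could shrink a new optimizer continuously to a volume in $(\beta,r_0^2]$. The smaller side of every bipartition would then have volume at most $r_0$. This format would be admissible for the original family, contradicting (1).

3. Let $q$ be the largest odd integer with $\Lambda^q\le2\beta$, and let $T=(2\beta)^{1/q}\in[\Lambda,\Lambda^3]$. The given format $t$ has volume at least $T^{q+L}$, so $\sum_i\lfloor\log_Tt_i\rfloor\ge q$. Hence there is a format $t'\le t$ of volume $T^q=2\beta$ whose entries are integer powers of $T$. It violates some $b$, and then so does $t$. As $q$ is odd, one side of $b$ has volume at most $T^{(q-1)/2}$ in $t'$. Thus $r_b^2<T^{q-1}\le2\beta/\Lambda$. ∎

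The next two facts are classical. For a set $S$ of indices we write $S_a=\{x_a:x\in S\}$.

**Lemma 2 (Box theorem [11]).** *For every non-empty $S\subset[\mathbf n]$ there is a format $t$ with $\operatorname{vol}(t)=|S|$ and $\operatorname{vol}(t_a)\le|S_a|$ for all $a\subset[L]$.*

*Proof.* Let $\xi$ be uniform on $S$ and put $\ln t_i=H(\xi_i\mid\xi_1,\dots,\xi_{i-1})$, with $H$ the Shannon entropy. The chain rule gives $\operatorname{vol}(t)=|S|$. Dropping the conditions outside $a$ gives $\sum_{i\in a}\ln t_i\le H(\xi_a)\le\ln|S_a|$. In particular $1\le t_i\le n_i$. ∎

**Lemma 3 (Corner entry).** *Suppose that in $\begin{pmatrix}A&v\\u^T&\alpha\end{pmatrix}$ the last row is spanned by the other rows and the last column by the other columns. Then $\alpha=u^TWv$ for every generalized inverse $W$ of $A$, i.e., whenever $AWA=A$. If $A$ is empty, then $\alpha=0$.*

*Proof.* Write $(u^T,\alpha)=p^T(A,v)$ and $v=Aq$. Then $\alpha=p^TAq=p^TAWAq=u^TWv$. ∎

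### 2.2 Skeletons and the dimension

For $y\in[\mathbf n]_a$, the *slice* $X[y]$ is row $y$ of the $a$-matricization. Given a total order on $[\mathbf n]_a$, we call $y$ a *pivot* if $X[y]$ is not spanned by earlier slices. There are $\operatorname{rank}_a(X)$ pivots.

A *pattern* $I$ consists of sets $I_b\subset[\mathbf n]_b$ and $I_{b^c}\subset[\mathbf n]_{b^c}$, each of size at most $r_b$, for all $b\in\mathcal B$. So the pivots of a tensor in $\mathbb T$ form a pattern. The *skeleton* of $I$ is

$$\Sigma(I)=\{x\in[\mathbf n]:\ \text{for every }b\in\mathcal B,\ x_b\in I_b\text{ or }x_{b^c}\in I_{b^c}\}.$$

**Proposition 4 (Size of a skeleton).** *Every pattern satisfies $|\Sigma(I)|\le2^k\beta$.*

*Proof.* Choose one side of each bipartition, and let $S$ be the set of $x$ with $x_a\in I_a$ for all chosen sides $a$. If $S$ is non-empty, the format from Lemma 2 is admissible, so $|S|\le\beta$. The $2^k$ sets obtained in this way cover $\Sigma(I)$. ∎

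**Theorem 5 (Dimension).** *The set $\mathbb T$ contains a linear space of dimension at least $2^{-L}\beta$, and $\dim\mathbb T\le2^k\beta$.*

*Proof.* Let $t$ be optimal in (1). Every tensor supported on $\{x:x\le t\}$ lies in $\mathbb T$, and this set has $\prod_i\lfloor t_i\rfloor\ge2^{-L}\beta$ elements.

For the upper bound, order all index sets lexicographically. Let $\mathbb T_I$ be the set of tensors in $\mathbb T$ with pivot pattern $I$. We claim that restriction to $\Sigma(I)$ is injective on $\mathbb T_I$.

Suppose that $X\ne X'$ in $\mathbb T_I$ agree on $\Sigma(I)$, and let $x$ be the first index where they differ. There is a $b$ for which neither $x_b$ nor $x_{b^c}$ is a pivot. Consider the submatrices of the two $b$-matricizations with rows up to $x_b$ and columns up to $x_{b^c}$. Any index $x'\neq x$ occurring there precedes $x$, because the first mode where $x'$ differs from $x$ is also the first such mode on its side. So the submatrices agree outside their last corner. Both satisfy the assumptions of Lemma 3, whence $X_x=X'_x$, a contradiction.

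The finitely many sets $\mathbb T_I$ are semialgebraic, and injective semialgebraic maps preserve dimension [16, Section 2.8]. Proposition 4 concludes the proof. ∎

The factor $2^k$ cannot be lowered in general. Label $L=2^k$ modes of dimension $n$ by $\{0,1\}^k$, split them according to each coordinate, and take all ranks equal to one. Then $\beta=n$, while the product tensors have dimension $2^k(n-1)+1$.

Pivots also control the rank of a single mode. For $\mathcal B_2$ and $\mathcal B_3$, the following argument recovers the inequalities of [8].

**Proposition 6 (Single-mode ranks).** *Every $X\in\mathbb T$ satisfies $n_i\operatorname{rank}_{\{i\}}(X)\le\beta$. If $\mathcal B$ is separating, then also $\operatorname{rank}_{\{i\}}(X)\le\bar r^{L-1}$.*

*Proof.* Assume $X\ne0$. Let $S$ be the set of lexicographic pivots for $[L]\setminus\{i\}$, so that $|S|=\operatorname{rank}_{\{i\}}(X)$. Let $a$ be the side of $b$ that avoids $i$. If $X[y]$ with $y\in[\mathbf n]_a$ is a combination of earlier slices $X[y']$, then every extension $X[(y,z)]$ is the same combination of the earlier slices $X[(y',z)]$. Hence $S_a$ consists of pivots, and $|S_a|\le r_b$.

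Lemma 2 gives $(t_j)_{j\ne i}$ of volume $|S|$ with $\operatorname{vol}(t_a)\le r_b$ for all these sides. Together with $t_i=n_i$ this is an admissible format. If $\mathcal B$ is separating, every $j\neq i$ lies in such a side, so $t_j\le\bar r$. ∎

## 3 Reconstruction and RIP for general $\mathcal B$-ranks

A dimension bound alone does not give stable recovery, since a set of small dimension can be nearly dense in the sphere. The proof of Theorem 5 computes entries along chains whose length we have bounded only by $d$. We now shorten these chains.

### 3.1 Generic local bases

For matrices $g_i\in\mathbb R^{n_i\times n_i}$ with rows $g_{i,j}$, define $gX$ by

$$(gX)_x=\langle g_{1,x_1}\otimes\dots\otimes g_{L,x_L},X\rangle .$$

This operation maps $\mathbb T$ into itself. A tuple $\sigma=(\sigma_i)_{i\in a}$ of permutations of the sets $[n_i]$ acts entrywise on $[\mathbf n]_a$. We say that $Y$ is in *general position* if, for all $a$, all $S\subset[\mathbf n]_a$ and all $\sigma$, the slices indexed by $S$ and by $\sigma S$ span spaces of equal dimension. In that case

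$$Y[z]\in\operatorname{span}\{Y[y]:y\in S\}\ \Longrightarrow\ Y[\sigma z]\in\operatorname{span}\{Y[\sigma y]:y\in S\}.\tag{3}$$

**Lemma 7 (General position).** *For every $X$, the tensor $gX$ is in general position for almost every $g$.*

*Proof.* The slices of $gX$ indexed by $S$ form a matrix that is polynomial in $g$. It has its maximal rank outside a proper algebraic set. Permuting the rows of the $g_i$ shows that this maximal rank is the same for $S$ and $\sigma S$. ∎

For an index $x$, on all or some of the modes, we define its *type* $\check x$, its *level* $\ell(x)$ and its *half* by

$$\check x_i=2^{\lfloor\log_2x_i\rfloor},\qquad\ell(x)=\log_2\operatorname{vol}(\check x),\qquad\operatorname{half}(x)_i=\max\{1,\lfloor x_i/2\rfloor\}.$$

We have $\operatorname{half}(x)\le\check x\le x$, and at most $3^L$ indices share the same half. *Level pivots* are the pivots for the order by increasing level, with ties broken lexicographically.

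**Lemma 8 (Spanning slices).** *Let $Y\in\mathbb T$ be in general position, let $a$ be a side of $b\in\mathcal B$, and let $x\in[\mathbf n]_a$.*

1. *If $\operatorname{vol}(x)>r_b$, then $Y[x]$ is spanned by the slices $Y[y]$ with $y\le x$ and $y\ne x$.*
2. *If $\operatorname{half}(x)$ is not a level pivot, then $Y[x]$ is spanned by the slices at level pivots of level strictly less than $\ell(x)$.*

*Proof.* 1. The box $\{y:y\le x\}$ has more than $r_b$ elements. So one of its slices, say $Y[z]$, is spanned by the others. The transpositions $\sigma_i=(z_i\ x_i)$ preserve the box and send $z$ to $x$. Now apply (3).

2. Put $z=\operatorname{half}(x)$ and $a'=\{i\in a:x_i\ge2\}$, so that $\ell(x)=\ell(z)+|a'|$. By assumption, $Y[z]$ is spanned by the slices in

$$S=\{y\ne z:\ \ell(y)\le\ell(z)\}.$$

Again let $\sigma_i=(z_i\ x_i)$, which is the identity for $i\notin a'$. For $y\in S$,

$$\ell(\sigma y)\le\ell(y)+|\{i\in a':y_i=z_i\}|.$$

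If $y$ agreed with $z$ on all of $a'$, then $\ell(y)\le\ell(z)$ would force $y_i=1=z_i$ outside $a'$, that is, $y=z$. Hence $\ell(\sigma y)\le\ell(z)+|a'|-1<\ell(x)$. By (3), $Y[x]$ is spanned by slices of level less than $\ell(x)$, and these are spanned by the level pivots among them. ∎

### 3.2 Reconstruction from product measurements

The first part of Lemma 8 already gives an algorithm.

**Theorem 9 (Exact reconstruction).** *Fix $X_0\in\mathbb T$ and let the $g_i$ be independent standard Gaussian matrices. With probability one, $X_0$ can be computed from the $|\Omega|$ measurements*

$$\langle g_{1,x_1}\otimes\dots\otimes g_{L,x_L},X_0\rangle,\qquad x\in\Omega,$$

*with a number of arithmetic operations that is polynomial in $d$, $k$ and $L$.*

*Proof.* Almost surely the $g_i$ are invertible and $Y=gX_0$ is in general position. We know $Y$ on $\Omega$ and compute the other entries in lexicographic order.

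An index $x\notin\Omega$ violates some $b$. Consider the $b$-matricization of the restriction of $Y$ to $\{y:y\le x\}$. All its entries except $Y_x$ are known. Lemma 8.1 applies to both sides of $b$, so Lemma 3 yields $Y_x$ by Gaussian elimination. Finally, $X_0=g^{-1}Y$. ∎

By (2), at most $\beta(1+\ln\beta)^{L-1}$ measurements are used. For matrices, $|\Omega|=r(n_1+n_2-r)$ is exactly the dimension. The theorem concerns a fixed signal and exact arithmetic. Uniform and stable recovery is treated next.

### 3.3 A substitute for a tensor decomposition

We call a subset of $V$ *$(D,\Delta)$-parametrized* if it is covered by the images of at most $\mathrm e^D$ polynomial maps $\mathbb R^D\to V$ of degree at most $\Delta$. Put $\lambda=1+\log_2d$ and $\Lambda=\lambda^{L+1}$. There are at most $\lambda^L$ types, and at most $\operatorname{vol}(\tau)$ indices have type $\tau$.

**Proposition 10 (Polynomial parametrization).** *The set of tensors in $\mathbb T$ that are in general position is $(D,\Delta)$-parametrized in each of the following two ways:*

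- *(a) with $D\lesssim|\Omega|+\bar r^2\Lambda$ and $\Delta=2^{k+1}$;*
- *(b) with $D\lesssim\beta$ and $\Delta\lesssim\Lambda^{3L+1}$.*

*Proof.* Let $Y\in\mathbb T$ be in general position. We declare some entries free and express all others recursively by two rules. Each rule uses discrete data and some auxiliary matrices. For fixed discrete data, the recursion defines a polynomial map whose variables are the free entries and the entries of these matrices.

*The box rule.* Let $\tau$ be a type that violates $b$. Consider the slices $Y[y]$ with $y\in[\mathbf n]_b$ and $\check y\le\tau_b$. By Lemma 8.1 and induction, they are spanned by those among them with $\operatorname{vol}(y)\le r_b$. Choose a basis from the latter and call its index set $J$. Choose $J'$ for the side $b^c$ in the same way.

Let $W$ be a generalized inverse of the submatrix of $Y$ on $J\times J'$. By Lemma 3, every $x$ of type $\tau$ satisfies

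$$Y_x=\sum_{z\in J',\,y\in J}Y_{(x_b,z)}\,W_{zy}\,Y_{(y,x_{b^c})}.\tag{4}$$

The indices on the right have types that are at most $\tau$ and do not violate $b$. So they violate fewer bipartitions than $\tau$, and the rule can be applied at most $k$ times in succession.

For one $b$ and all types together, the matrices $W$ have at most $r_b^2\lambda^L$ entries, and there are at most $(4d)^{r_b\lambda^L}$ choices for the sets $J,J'$. Thus using this rule for $b$ contributes $\lesssim r_b^2\Lambda$ to $D$.

*Proof of (a).* Declare $Y_x$ free if $\check x\in\Omega$. Then also $\operatorname{half}(x)\in\Omega$, so there are at most $3^L|\Omega|$ free entries. For any other $x$, use (4) with the first $b$ violated by $\check x$. One step turns a degree bound $\Delta$ into $2\Delta+1$, so all degrees are below $2^{k+1}$.

*The level rule.* Let $I$ be the pattern of level pivots of $Y$. For $b\in\mathcal B$, let $M$ be the submatrix of $Y$ on $I_b\times I_{b^c}$, with rows and columns in level order. It is the intersection of a row basis and a column basis, and hence invertible. Gaussian elimination gives invertible matrices $E$ (lower triangular) and $F$ (upper triangular) such that $P=EMF$ is a permutation matrix.

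Denote leading $p\times q$ blocks by a subscript $pq$. By triangularity, $P_{pq}=E_{pp}M_{pq}F_{qq}$. Since $P_{pq}P_{pq}^TP_{pq}=P_{pq}$, the matrix $F_{qq}P_{pq}^TE_{pp}$ is a generalized inverse of $M_{pq}$ for all $p$ and $q$.

Now suppose $\operatorname{half}(x)\notin\Sigma(I)$. Take the first $b$ with $\operatorname{half}(x_b)\notin I_b$ and $\operatorname{half}(x_{b^c})\notin I_{b^c}$. Let $y_1,\dots,y_p$ be the elements of $I_b$ of level below $\ell(x_b)$, and let $z_1,\dots,z_q$ be the elements of $I_{b^c}$ of level below $\ell(x_{b^c})$. Lemmas 8.2 and 3 give

$$Y_x=u^TF_{qq}P_{pq}^TE_{pp}\,v,\qquad u_j=Y_{(x_b,z_j)},\quad v_i=Y_{(y_i,x_{b^c})}.\tag{5}$$

All indices on the right have level below $\ell(x)$. The matrices $E,F,P$ have at most $3\sum_br_b^2$ entries in total, and there are at most $\prod_b(4d)^{r_b}$ patterns.

*Proof of (b).* Deleting bipartitions only enlarges $\mathbb T$, so by Lemma 1.2 we may assume that $r_b^2\le\beta$ for all $b$. We have $\beta\ge\max_in_i\ge d^{1/L}$. In particular $\ln(4d)\lesssim\sqrt\beta$, and the level rule contributes $\lesssim\beta$ to $D$. If $1<\Lambda\le2\beta$ fails, then $d\lesssim1$ and the identity map suffices. Otherwise we distinguish three cases.

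- If $\operatorname{vol}(\check x)\ge2\beta\Lambda^{3L}$, use (4) with the first violated $b$ that satisfies $r_b^2\le2\beta/\Lambda$. It exists by Lemma 1.3. These bipartitions contribute $\lesssim\beta$ to $D$.
- Of the remaining entries, declare $Y_x$ free if $\operatorname{vol}(\check x)\le\beta/\Lambda$ or $\operatorname{half}(x)\in\Sigma(I)$. By Proposition 4 there are at most $\beta+3^L2^k\beta$ free entries.
- For all other entries use (5).

Neither rule increases the level. So every chain of the recursion consists of at most $k$ box steps followed by at most $2+\log_2\Lambda^{3L+1}$ level steps. Each step turns a degree bound $\Delta$ into at most $2\Delta+3$. The resulting degree is at most $2^{k+4}\Lambda^{3L+1}$. ∎

### 3.4 The restricted isometry property

Let $\mathcal S$ be the set of tensors in $\mathbb T$ of unit Frobenius norm, and let $N(\epsilon)$ be the smallest size of an $\epsilon$-net in $\mathcal S$. We use Warren's theorem [15]: $M\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables attain at most $(4\mathrm e\Delta M/D)^D$ sign vectors in $\{\pm1\}^M$.

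**Lemma 11 (Covering numbers).** *If the tensors of $\mathbb T$ in general position are $(D,\Delta)$-parametrized with $\Delta\geq1$, then $\ln N(\epsilon)\le2D\ln(32\mathrm e^2\Delta/\epsilon)$ for $0<\epsilon\le1$.*

*Proof.* Let $\mathcal N\subset\mathcal S$ be a maximal $\epsilon$-separated set and write $|\mathcal N|=\mathrm e^{uD}$. We may assume $u\ge1$. Since $\mathcal N$ is finite, Lemma 7 provides one invertible $g$ that puts all its elements in general position. So $\mathcal N$ is $(D,\Delta)$-parametrized as well.

A Gaussian linear functional has opposite signs on two given points of $\mathcal N$ with probability at least $\epsilon/\pi$. Take $M=\lceil2\pi uD/\epsilon\rceil\le8uD/\epsilon$ independent functionals. By the union bound, with positive probability they assign distinct vectors in $\{\pm1\}^M$ to all points of $\mathcal N$. Composing the functionals with the parametrizations, Warren's theorem yields

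$$\mathrm e^{uD}\le\mathrm e^D(32\mathrm e\Delta u/\epsilon)^D .$$

The claim follows from $\ln u\le u/2$. ∎

As noted in Section 2.1, it is no restriction to take $\mathcal B$ separating. We set

$$m_*=\min\Big\{\ \beta+\min\{\beta,\bar r^{L^2}\}\ln\ln(3\bar r),\ \ \ |\Omega|+\bar r^2\ln^{L+1}(2\bar r)\ \Big\}.\tag{6}$$

In particular, $m_*\lesssim\beta\ln\ln(3\bar r)$.

**Theorem 12 (RIP for $\mathcal B$-ranks).** *Let $\mathcal B$ be separating and $0<\delta<1$. Let $\mathcal A:V\to\mathbb R^m$ have independent isotropic rows of sub-Gaussian norm at most $K$. If $m\ge C_LK^4\delta^{-2}m_*$, then*

$$(1-\delta)\|X\|_2^2\le\tfrac1m\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_2^2\qquad\text{for all }X\in\mathbb T\tag{7}$$

*with probability at least $1-2\exp(-c\delta^2m/K^4)$. Here $c>0$ is absolute and $C_L$ depends only on $L$. Conversely, every linear map satisfying (7) has $m\ge2^{-L}\beta$.*

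*Proof.* Let $\rho_i$ be the largest mode-$i$ rank in $\mathbb T$. Every $X\in\mathcal S$ can be written as $(U_1\otimes\dots\otimes U_L)Z$. Here the $U_i\in\mathbb R^{n_i\times\rho_i}$ are isometries, and $Z\in\mathbb R^{\rho_1\times\dots\times\rho_L}$ has unit norm and obeys the same rank bounds. We cover each of these $L+1$ factors to precision $\epsilon/(L+1)$, using the operator norm for the $U_i$.

By Proposition 6, $n_i\rho_i\le\beta$. So the volumetric bound gives nets for the isometries of logarithmic size $\lesssim\beta\ln(2/\epsilon)$.

For $Z$ we apply Proposition 10 and Lemma 11 with local dimensions $\rho_i$. Their product is at most $\bar r^{L^2}$, again by Proposition 6. For this smaller problem we therefore have $\lambda\lesssim\ln(2\bar r)$, the quantity (1) is at most $\min\{\beta,\bar r^{L^2}\}$, and the admissible indices lie in $\Omega$. Part (b) gives the first expression in (6), and part (a) together with (2) gives the second. Altogether,

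$$\ln N(\epsilon)\lesssim m_*\ln(2/\epsilon).$$

By Dudley's inequality, the Gaussian width of $\mathcal S$ satisfies $w(\mathcal S)^2\lesssim m_*$. For a symmetric subset $\mathcal S$ of the unit sphere, the matrix deviation inequality [17] states that

$$\sup_{X\in\mathcal S}\big|\|\mathcal A(X)\|_2-\sqrt m\big|\le CK^2\big(w(\mathcal S)+s\big)\tag{8}$$

with probability at least $1-2\mathrm e^{-s^2}$. Choosing $s=\delta\sqrt m/(6CK^2)$ and $C_L$ large enough makes the right side at most $\delta\sqrt m/3$, which implies (7).

Conversely, a map satisfying (7) is injective on the linear space from Theorem 5. ∎

Stable recovery follows in the usual way. Suppose that (7) holds for the doubled ranks and that $y=\mathcal A(X_0)+\eta$ with $X_0\in\mathbb T$. Then every least-squares solution $\hat X$ over $\mathbb T$ satisfies

$$\|\hat X-X_0\|_2\le\frac{2\|\eta\|_2}{\sqrt{(1-\delta)m}} .$$

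By Lemma 1.1, order $\beta\ln\ln(3\bar r)$ measurements are still enough for this.

## 4 Special families of bipartitions

From now on all local dimensions equal $n$ and all rank bounds equal $r$. When speaking of the RIP rate, we keep $\delta$ and $K$ fixed.

### 4.1 Square matricizations of 4-way tensors

**Corollary 13 (The families $\mathcal B_2$ and $\mathcal B_3$).** *For $L=4$ the value of $\beta$ is as follows.*

| | $1\le r\le n^{2/3}$ | $n^{2/3}\le r\le n$ | $n\le r\le n^2$ |
|---|---|---|---|
| $\mathcal B_2$ | $nr^2$ | $nr^2$ | $n^2r$ |
| $\mathcal B_3$ | $nr^{3/2}$ | $r^3$ | $n^2r$ |

*In every case, the dimension of $\mathbb T$, the number of measurements in Theorem 9, and the optimal RIP rate are all of order $\beta$.*

*Proof.* For $\mathcal B_2$, each of the four choices of small sides is, after relabelling, $t_1t_2\le r$ and $t_1t_3\le r$. The volume is then at most $nr\min\{r,n\}$. This is attained by $(1,r,r,n)$ for $r\le n$ and by $(r/n,n,n,n)$ for $r\ge n$. Moreover,

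$$|\Omega|\le4n\sum_{j\ge1}\min\{n,r/j\}^2\le8\beta .$$

For $\mathcal B_3$, the three chosen pairs form one of four triangles or one of four stars.

A triangle means $t_1t_2,\,t_1t_3,\,t_2t_3\le r$. The volume is at most $nr^{3/2}$, with equality at $(\sqrt r,\sqrt r,\sqrt r,n)$. The integer triples $x_1\le x_2\le x_3$ obeying these constraints number at most $\sum_{j\le\sqrt r}j\cdot r/j\le r^{3/2}$. So a triangle contributes at most $6nr^{3/2}$ points to $\Omega$.

A star means $t_1t_j\le r$ for $j=2,3,4$. The volume is at most $\min\{r^3,n^2r\}$, with equality at $(1,r,r,r)$ or $(r/n,n,n,n)$. The number of integer points is at most

$$\sum_{j\ge1}\min\{n,r/j\}^3\le\tfrac32\min\{r^3,n^2r\}.$$

This proves the table and $|\Omega|\le30\beta$.

It remains to bound the RIP rate. For $r\le n$ both families satisfy $r^2\ln^5(2r)\lesssim r^3\le\beta$, so $m_*\lesssim\beta$ by (6). For $r\ge n$ a single matricization gives $w(\mathcal S)\le2n\sqrt r$, and (8) applies directly. ∎

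One square matricization leaves order $n^2r$ parameters. Hence the additional constraints reduce the order of the sampling rate exactly when $r\ll n$. For $\mathcal B_3$ and signals of effective rank $r$, the convex lower bound of [1] exceeds the optimal rate by a factor of order $n/\sqrt r$, $(n/r)^2$ and $1$ in the three regimes, respectively.

### 4.2 Large local dimensions

Let $\mathcal B$ be separating. For a mode $i$, put non-negative weights on the sides that avoid $i$, such that every other mode is covered with total weight at least one. Let $\gamma_i$ be the least possible sum of the weights, and let $\gamma=\max_i\gamma_i$.

**Corollary 14 (Fractional exponents).** *If $n\ge r^{L^2+1}$, then $\beta=nr^\gamma$. Both the dimension of $\mathbb T$ and the optimal RIP rate are of this order.*

*Proof.* A format with all entries at most $r$ has volume at most $r^L\le n$. In an admissible format with $t_i>r$, every side avoiding $i$ has volume at most $r$. Under these constraints, the maximum of $\prod_{j\ne i}t_j$ is $r^{\gamma_i}$ by linear programming duality. A maximizer has $t_j\le r$ and gives an admissible format with $t_i=n$. Thus $\beta=nr^\gamma$. The first expression in (6) is at most $\beta+n\le2\beta$, so Theorems 5 and 12 give the claim. ∎

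For example, the family of all bipartitions with a side of size $h\le L/2$ has $\gamma=(L-1)/(L-h)$. The case $h=1$ gives the familiar rate $nr$ of the Tucker format, and the family of all square matricizations gives $nr^{2-2/L}$. Every rational exponent in $[1,2)$ occurs in this way.

## 5 Conclusion and outlook

Up to factors depending on the order, the tensors of a given $\mathcal B$-rank have no more parameters than the largest full tensor space among them. This holds whether or not the bipartitions cross. The same number governs stable recovery up to a factor $\ln\ln(3\bar r)$, and that factor is absent in the cases of Section 4.

Some questions remain. We do not know whether the double logarithm can be removed for every family. We have not shown that the algorithm of Theorem 9 is stable under noise. Finally, that algorithm uses designed measurements, while the least-squares problem following Theorem 12 is non-convex. Our results therefore do not settle whether the rate $\beta$ can be reached efficiently from fully Gaussian measurements.
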